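# Assortative Many-to-One Matching: A Characterization for Smooth Technologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When do better firms hire better workforces? I study the competitive many-to-one matching model of Kolotilin and Wolitzky (2026), with one-dimensional types, fixed firm size, and a smooth technology in which productivity complements skill. Under decreasing returns to skill, every population has an equilibrium with stochastically increasing workforces if and only if the interaction between any two coworkers is proportional to the product of their complementarities with the firm. Equivalently, a firm and its workers interact only through a single internal price. This class strictly contains the decreasing-returns technologies that depend only on mean skill, and I solve it explicitly. For analytic technologies with arbitrary returns, the same proportionality condition is sufficient, and it is necessary unless mixing workers never adds value.

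**Keywords:** assortative matching, peer effects, competitive equilibrium, stochastic dominance, weak optimal transport.

**JEL codes:** C78, D51, J31.

## 1. Introduction

Productive firms employ some unskilled workers, and selective schools enroll some weak students. To call such a market sorted is to say that better firms have better *distributions* of workers, even though these distributions overlap. Sorting of this imperfect kind is what empirical work finds (Card, Heining, and Kline 2013; Song et al. 2019; Bonhomme, Lamadon, and Manresa 2019).

Which technologies generate it? If productivity and skill are complements, must better firms hire better workforces?

With one worker per firm, the answer is yes, whatever the distributions of types (Becker 1973). Kolotilin and Wolitzky (2026), henceforth KW, make it possible to ask the question when output depends on the whole distribution of skill in a firm. They analyze three cases. If mixing workers never adds value, workforces are homogeneous and sorted. If output depends only on mean skill, better firms hire workforces with higher means. If the relevant moment of skill becomes more convex or more concave with productivity, overlapping workforces are nested instead of ordered. This leaves open where the boundary of positive sorting lies.

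This paper locates the boundary for smooth technologies in which productivity complements skill. Types are one-dimensional and firm size is fixed. Call a technology *assortative* if every population has an equilibrium in which workforces increase with productivity in first-order stochastic dominance. Let $M(y)$ be a firm's marginal return to the skill of a type-$y$ worker. Let $M_x(y)>0$ be its derivative in productivity, and let $K(y,y')$ be the rate at which it falls when type-$y'$ coworkers improve. Theorem 1 shows that a technology with decreasing returns to skill is assortative if and only if, at every firm and workforce,
$$
K(y,y')=\kappa\,M_x(y)\,M_x(y')\qquad\text{for some number }\kappa .
$$
Equivalently, everything that the firm and the coworkers contribute to a worker's marginal return is summarized by one number, such as a piece rate. Theorem 2 drops decreasing returns for analytic technologies. These are assortative if and only if the same identity holds or mixing never adds value.

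Becker's condition is an inequality, while this one is an identity. So, among smooth technologies with decreasing returns, positive sorting in all populations is exceptional. For example, it fails when output is strictly concave (with a nonsingular Hessian) in two independent skill aggregates. For concave technologies the failure is severe. In some population, every equilibrium has a negative correlation between some increasing measure of productivity and some increasing measure of skill.

The characterization also identifies a new tractable model. The assortative class contains technologies in which workers choose effort and no fixed measure of skill aggregates. Under decreasing returns, Theorem 3 solves the whole class by a one-dimensional maximization, and Theorem 4 extends KW's comparative statics for profits and wages to it.

**Related Literature.** Sorting conditions that hold for all type distributions go back to Becker (1973); see also Legros and Newman (2002). With several workers per firm, Kremer (1993), Eeckhout and Kircher (2018), and KW (Theorem 2) give conditions for the sorting of *homogeneous* workforces. Boerma, Tsyvinski, and Zimin (2021) solve a particular submodular team technology. I know of no earlier necessary and sufficient condition for the sorting of mixed workforces in a general class of technologies.

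Sufficiency in the mean-measurable case follows from earlier work. Any feasible distribution of posterior means can be induced by a stochastically monotone signal (Arieli et al. 2023), and even by one with monotone likelihood ratios (Kolotilin and Zapechelnyuk 2025). Mensch (2021) gives supermodularity conditions for monotone persuasion. Kolotilin, Corrao, and Wolitzky (2025) and KW (Section 6) give conditions for nested patterns. The main new step here is necessity, which assumes no functional form.

For concave technologies, the planner's problem is a weak optimal transport problem (Gozlan et al. 2017). Backhoff-Veraguas, Beiglböck, and Pammer (2020) describe its monotone solution on the line for barycentric costs. Theorem 1 identifies the costs, within the class studied here, that always admit a stochastically monotone optimal coupling.

Section 2 sets up the model. Section 3 treats decreasing returns, and Section 4 treats arbitrary returns. Section 5 solves for equilibrium, and Section 6 discusses the limits of the results. Proofs are in Appendix A.

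## 2. Model

Productivity $x\in X=[\underline x,\overline x]$ has distribution $F$, and skill $y\in Y=[\underline y,\overline y]$ has distribution $G$. The pair $(F,G)$ is a *population*. It is *regular* if both distributions have continuous, strictly positive densities. In that case, write $S=G^{-1}\circ F$.

A firm hires a unit mass of workers, described by a *workforce* $\eta\in\Delta(Y)$, and produces $V(x,\eta)$. The space $\Delta(Y)$ carries the weak topology, and $\delta_y$ is the point mass at $y$. An *assignment* is a distribution $\gamma$ over pairs $(x,\eta)$ with $X$-marginal $F$ and $\mathbb E_\gamma[\eta]=G$. An *equilibrium* consists of an assignment, Lipschitz profits $p$, and Lipschitz wages $q$ such that
$$
p(x)+\mathbb E_\eta[q(y)]\ge V(x,\eta)\quad\text{for all }(x,\eta),\text{ with equality on }\operatorname{supp}\gamma .
$$

I use the following facts from KW (Theorem 1 and its proof). They hold for every population when $V$ is Lipschitz, with the Kantorovich–Rubinstein distance on $\Delta(Y)$.

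- An equilibrium exists.
- The equilibrium assignments are exactly the *optimal* ones, which maximize $\mathbb E_\gamma[V]$. Any equilibrium prices support all of them.
- The maximal value is Lipschitz in $(F,G)$.

Given workforces $\eta$ and $\hat\eta$, let $\eta_t=(1-t)\eta+t\hat\eta$, and let
$$
\Xi(y)=\hat\eta\big((y,\overline y]\big)-\eta\big((y,\overline y]\big)
$$
be the net mass of workers moved up past $y$. Write $\eta\le\hat\eta$ if $\Xi\ge0$. This is first-order stochastic dominance.

**Definition 1.** The technology $V$ is *smooth* if $V$ and $V_x$ are continuous, and there are continuous functions $M(x,\eta;y)$ and $K(x,\eta;y,y')$, with $M_x$ continuous, such that for all $x,\eta,\hat\eta$,
$$
\frac{d}{dt}V(x,\eta_t)=\int M(x,\eta_t;y)\,\Xi(y)\,dy,\qquad
\frac{d}{dt}M(x,\eta_t;y)=-\int K(x,\eta_t;y,y')\,\Xi(y')\,dy'. \tag{1}
$$
A smooth technology has *complementarities* if $M_x>0$ everywhere. It has *decreasing returns* if $\iint K(x,\eta;y,y')\,\sigma(dy)\,\sigma(dy')>0$ for all $(x,\eta)$ and all $\sigma\in\Delta(Y)$.

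A smooth technology is Lipschitz, because the Kantorovich–Rubinstein distance equals $\int|\Xi|$. Decreasing returns makes output strictly concave along skill upgrades. It holds if $K>0$, and it does not require concavity in other directions.

In KW's *mean-measurable* case, $V=v(x,z)$ with $z=\mathbb E_\eta[y]$. There $M=v_z$, $M_x=v_{xz}$, and $K=-v_{zz}$, so the two conditions are their assumptions $v_{xz}>0>v_{zz}$.

**Definition 2.** An assignment $\gamma$ is *assortative* if $\eta\le\hat\eta$ whenever $(x,\eta),(\hat x,\hat\eta)\in\operatorname{supp}\gamma$ and $x<\hat x$. A technology is *assortative* if every regular population has an assortative equilibrium assignment.

Only one equilibrium is required to be assortative. This is the appropriate notion, because individual workers' assignments are indeterminate even in the mean-measurable case.

## 3. Assortative Matching with Decreasing Returns

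Say that $V$ has *ordered marginal returns* if, for any $(x,\eta)$ and $(\hat x,\hat\eta)$, one of the functions $M(x,\eta;\cdot)$ and $M(\hat x,\hat\eta;\cdot)$ lies weakly above the other on all of $Y$. In the language of Kartik, Lee, and Rappoport (2024), marginal products have monotonic differences.

**Theorem 1.** *Let $V$ be smooth, with complementarities and decreasing returns. The following are equivalent:*

1. *$V$ is assortative.*
2. *Every population has an equilibrium in which workforces increase with productivity in the likelihood-ratio order.*
3. *$V$ has ordered marginal returns.*
4. *For each $(x,\eta)$, there is a number $\kappa(x,\eta)$ such that*
$$
K(x,\eta;y,y')=\kappa(x,\eta)\,M_x(x,\eta;y)\,M_x(x,\eta;y')\quad\text{for all }y,y'\in Y. \tag{2}
$$
5. *There are a compact interval $I$ and continuous functions $\pi$ and $u$, with $u$ supermodular, such that*
$$
V(x,\eta)=\min_{r\in I}\big\{\pi(x,r)+\mathbb E_\eta[u(r,y)]\big\}. \tag{3}
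$$

*If $V$ is concave in $\eta$, these are also equivalent to:*

6. *Every regular population has an equilibrium in which a worker's skill $y$ and her employer's productivity $x$ satisfy $\operatorname{Cov}(f(x),g(y))\ge0$ for all continuous increasing $f$ and $g$.*

An example shows why complementarity is not enough. Let $V=xz-z^2/2-s^2/2$, where $z=\mathbb E_\eta[y]$ and $s=\mathbb E_\eta[y^2]$, on $Y=[0,2]$. Then $M_x=1$ and $K=1+4yy'>0$. Suppose the skills present are $0$, $1$, and $2$, and there are equal masses of firm types $x$ and $x+\varepsilon$. For small $\varepsilon$, efficiency gives the two types the same $s$ and means that differ by $\varepsilon$. The better firms' share of top workers is then *lower*, by $\varepsilon/2$.

The general argument also compares two nearly identical firms. The difference between their workforces solves a least-squares problem: it fits $M_x$ by a combination of the functions $\int K(\cdot,y')\,dy'$, with one integral for each gap between skill levels in the population. Positive sorting requires nonnegative coefficients, whichever skill levels are present. But smoothness makes nearby skills nearly collinear, and nearly collinear regressors tend to receive large coefficients of opposite signs. The proof shows that this is avoided only if the fit is exact when just two skill levels are present. Integrating that restriction yields (2).

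For the converse, add a small entropy bonus to output. Each firm then hires according to a logit rule in its marginal products. If marginal returns are ordered, the resulting workforces are ordered by likelihood ratio. This order survives as the bonus vanishes.

Condition (2) is easy to check in standard specifications.

**Corollary 1.** *Let $V$ have complementarities and decreasing returns, and let the functions below be twice continuously differentiable.*

1. *The moment-measurable technology $V=v(x,\mathbb E_\eta[m(x,y)])$, with $v_z,m_y>0$, is assortative if and only if $m(x,y)=\alpha(x)+\beta(x)m_0(y)$ for some $\alpha,\beta,m_0$.*
2. *The linear peer-effects technology $V=\mathbb E_\eta[w(x,y,z)]$, with $z=\mathbb E_\eta[y]$, is assortative if and only if $w(x,y,z)=\alpha(x,z)+\beta(x,z)y+w_0(y)$ for some $\alpha,\beta,w_0$.*
3. *The technology $V=v(x,\mathbb E_\eta[m_1],\dots,\mathbb E_\eta[m_n])$, with $n\ge2$, is not assortative if $m_1',\dots,m_n'$ are linearly independent and $v$ has a negative definite Hessian in the $n$ aggregates.*

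In these families, only mean-measurable technologies survive, up to relabeling skill and adding a term that does not affect the assignment. The full assortative class is larger.

**Remark 1 (Piece Rates).** Suppose that a type-$y$ worker supplies $e$ units of labor at a convex cost $c(y,e)$, and that the firm's revenue $v(x,\cdot)$ is concave in total labor. The maximal joint surplus takes the form (3), with
$$
\pi(x,r)=\max_z\{v(x,z)-rz\},\qquad u(r,y)=\max_e\{re-c(y,e)\}.
$$
Here $r$ is the piece rate that clears the firm's internal labor market. Supermodularity of $u$ says that better workers supply more at each piece rate.

For instance, take $X=[3,4]$, $Y=[1,2]$, $v=xz-z^2/2$, and $c=\frac{y}{1+y}e^{(1+y)/y}$. Labor supply is $r^y$, and the piece rate $r>1$ solves $r+\mathbb E_\eta[r^y]=x$. Differentiation gives $M_x=r^y\log r/\kappa$ and (2), with $\kappa=1+\mathbb E_\eta[yr^{y-1}]$. The ratio $M_x(y)/M_x(y')=r^{y-y'}$ varies with the firm and its workforce, so no relabeling of skill makes this technology mean-measurable. The relevant moment of skill may therefore differ across firms, provided it does so only through the internal price.

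Geometrically, the link between (2) and (3) parallels the classical description of developable hypersurfaces as envelopes of hyperplanes (Hartman and Nirenberg 1959).

**Remark 2 (Fragility).** Let $V$ satisfy the conditions of Theorem 1. Subtracting $\varepsilon(\mathbb E_\eta[y])^2+\varepsilon(\mathbb E_\eta[y^2])^2$ adds a positive semidefinite kernel of rank two to $K$. This destroys assortativity for every $\varepsilon>0$. In contrast, a violation of (2) survives all uniformly small changes in $M_x$ and $K$.

## 4. Assortative Matching with Arbitrary Returns

Following KW, call $V$ *outer convex* if $V(x,\eta)\le\mathbb E_\eta[V(x,\delta_y)]$ for all $(x,\eta)$, so that mixing never adds value. *Positive assortative segregation* (PAS) is the assignment in which firm $x$ hires $\delta_{S(x)}$.

Call a smooth technology *analytic* if, for every $n$, the functions $M$ and $K$ evaluated at $\eta=\sum_{i=1}^n\rho_i\delta_{y_i}$ are real-analytic in $(x,\rho,y_1,\dots,y_n,y,y')$ on the interior of their domain. All three functional forms in Corollary 1 are analytic when their primitives are.

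**Theorem 2.** *Let $V$ be analytic, with complementarities. The following hold:*

1. *$V$ satisfies (2), with $\kappa$ of any sign, if and only if it has ordered marginal returns.*
2. *$V$ is assortative if and only if it is outer convex or satisfies (2).*

The proof looks at homogeneous workforces. If returns are strictly decreasing at one of them, Theorem 1 applies nearby, and analyticity extends (2) everywhere. Otherwise, there is no second-order gain from mixing similar workers. There might still be a gain from mixing distant ones. But in some population the resulting workforces would straddle homogeneous workforces of intermediate skill, which positive sorting forbids. This second case does not use analyticity.

## 5. Equilibrium with a Single Internal Price

In this section, $V$ is smooth and assortative, with complementarities and decreasing returns, and populations are regular.

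### 5.1 Equilibrium Characterization

Normalize the internal price as $R(x,\eta)=M(x,\eta;\underline y)$, and let $I$ be its range. Since (2) implies $K>0$, this price is strictly increasing in $x$ and strictly decreasing in $\eta$. Lemma 6 in the Appendix provides a function $u$, with $u(r,\underline y)=0$ and continuous $u_{ry}>0$, such that
$$
M(x,\eta;y)=u_y(R(x,\eta),y). \tag{4}
$$
Think of $u_r(r,y)$ as the labor supplied by a type-$y$ worker at price $r$.

Let $Z(x,r)$ be the skill $y$ that solves $R(x,\delta_y)=r$. Set $Z=\overline y$ if $r$ is too low for a solution to exist, and $Z=\underline y$ if it is too high. Then $u_r(r,Z(x,r))$ is firm $x$'s demand for labor. The excess demand of the firms above $x$, when they employ the workers above $S(x)$, is
$$
D(x,r)=\int_x^{\overline x}\big[u_r(r,Z(\tilde x,r))-u_r(r,S(\tilde x))\big]\,F(d\tilde x).
$$
Let $x^*(r)$ be the largest maximizer of $D(\cdot,r)$.

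**Theorem 3.** *Under the assumptions of this section, the following hold:*

1. *There is a continuous increasing function $r^*$ such that $R(x,\eta)=r^*(x)$ on the support of every equilibrium assignment. If $r^*(x)<r^*(\hat x)$, every worker at firm $\hat x$ is at least as skilled as every worker at firm $x$.*
2. *For $x>\underline x$ and $r\in I$, we have $r^*(x)\le r$ if and only if $x\le x^*(r)$.*
3. *With $T(x)=Z(x,r^*(x))$, equilibrium prices satisfy*
$$
p'(x)=V_x(x,\delta_{T(x)}),\qquad q'(y)=u_y\big(r^*(S^{-1}(y)),y\big).
$$
4. *PAS is an equilibrium if and only if $R(x,\delta_{S(x)})$ is increasing in $x$.*

Thus KW's pattern of segregation and compression extends to every smooth assortative technology with complementarities and decreasing returns. Where $r^*$ is strictly increasing, workforces are homogeneous. On a maximal interval where it is constant, firms share the corresponding interval of workers. The number $T(x)$ is the skill of a homogeneous workforce that would give firm $x$ its equilibrium marginal returns. In the mean-measurable case, it is mean skill.

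Part 2 has the form of the level-set rule for isotonic regression and ironing (Barlow et al. 1972; Toikka 2011). Related reductions are known for finite separable problems with a majorization constraint (Lim and Wright 2016). KW give an ironing formula for their convex-loss case.

### 5.2 Comparative Statics

**Theorem 4.** *Under the assumptions of this section, suppose that firms become worse and workers become better: $F\le\hat F$ and $\hat G\le G$ pointwise. Then $\hat r^*\le r^*$, $\hat T\ge T$, $\hat p'\ge p'$, and $\hat q'\le q'$.*

Each change lowers excess demand at every rank and every price, so internal prices fall. The return to productivity rises and the return to skill falls. Terviö (2008) obtains this conclusion for one-to-one matching, and KW obtain it in the mean-measurable case.

## 6. Discussion

**Division of Labor.** Smoothness cannot be dropped. Suppose each firm has a fixed hierarchy of jobs $t\in[0,1]$, as in Costrell and Loury (2004). Let $V(x,\eta)=\int_0^1w(x,t,\eta^{-1}(t))\,dt$, where $\eta^{-1}$ is the quantile function and $w_{xy},w_{ty}>0$. Two firms can exchange workers so that the better firm gets the pointwise maximum of their quantile functions and the worse firm gets the minimum. This raises output unless the workforces were already ordered, so every equilibrium is assortative. Yet workforces with crossing distribution functions have crossing marginal returns. This technology is not smooth, since marginal returns jump at atoms of $\eta$. A division of labor can therefore produce robust sorting of mixed workforces where smooth peer effects cannot.

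**Particular Populations.** Theorems 1 and 2 concern sorting in all populations. A technology that violates their conditions may still sort positively in some.

**Scale and Dispersion.** Two questions remain open. One is the analogue of (2) when firms also choose their size, as in Eeckhout and Kircher (2018). The other is whether KW's majorization comparative statics have a counterpart for (3), where the measure of labor changes with the internal price.

## Appendix A: Proofs

Throughout, $V$ is smooth and has complementarities. Arguments that are held fixed are often omitted.

### A.1 Preliminaries and Sufficiency

Equality of mixed partial derivatives makes $K$ symmetric in $(y,y')$. Complementarity gives *strictly increasing differences*: $V(x,\hat\eta)-V(x,\eta)$ is strictly increasing in $x$ if $\eta\le\hat\eta$ and $\eta\ne\hat\eta$. Under decreasing returns, compactness gives $c>0$ such that
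$$
\frac{d^2}{dt^2}V(x,\eta_t)\le-c\Big(\int\Xi\Big)^2\quad\text{whenever }\Xi\ge0. \tag{5}
$$

Three facts will be used to take limits.

- A weak limit of optimal assignments is optimal for the limit population, because the maximal value is continuous.
- Each point in the support of a weak limit is a limit of points in the supports.
- Stochastic dominance and the stronger likelihood-ratio order are closed under weak convergence (Shaked and Shanthikumar 2007, Chapter 1).

A *chain* is a subset of $X\times\Delta(Y)$ that is totally ordered by the product order.

**Lemma 1.** *If $V$ is assortative, every population, regular or not, has an optimal assignment whose support is a chain.*

*Proof.* Take an assortative assignment for a regular population, and let $(x,\eta)$ and $(x,\hat\eta)$ be in its support. Since $F$ has no atom at $x$, the point $(x,\eta)$ is a limit of support points with $x_n<x$ for all $n$, or with $x_n>x$ for all $n$. In the first case $\eta\le\hat\eta$, and in the second $\hat\eta\le\eta$. So the support is a chain. For other populations, approximate by regular ones and pass to a convergent subsequence. ∎

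**Lemma 2.** *Let $V$ be concave in $\eta$. Then each $K(x,\eta;\cdot,\cdot)$ is positive semidefinite. If $V(x,\eta_t)$ is affine in $t$, then $\int K(x,\eta_t;\cdot,y')\,\Xi(y')\,dy'=0$ for all $t\in[0,1]$, and $M(x,\eta;\cdot)=M(x,\hat\eta;\cdot)$.*

*Proof.* Let $\Xi$ be a step function. If $\eta$ has atoms at its jumps and at the endpoints of $Y$, a small multiple of $\Xi$ is a feasible direction from $\eta$. Concavity then gives $\iint K(y,y')\Xi(y)\Xi(y')\ge0$. Such workforces are dense, so the inequality holds for all $\eta$. As $K$ is continuous, it is positive semidefinite.

If $V(x,\eta_t)$ is affine, the quadratic form vanishes at the corresponding $\Xi$. The Cauchy–Schwarz inequality and (1) give the remaining claims. ∎

The next lemma does not assume decreasing returns. Its proof uses the standard entropic regularization of matching problems (Galichon 2016).

**Lemma 3.** *If $V$ has ordered marginal returns, conditions 2 and 4 of Theorem 1 hold.*

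*Proof.* *Condition 2.* First let $F$ and $G$ have finite supports, and let $B=\operatorname{supp}G$. Define
$$
V^\varepsilon(x,\eta)=V(x,\eta)-\varepsilon\sum_{s\in B}\eta(s)\log\eta(s),
$$
and let $\gamma^\varepsilon$ be optimal for $V^\varepsilon$. The maximal value is concave in the worker distribution on $\Delta(B)$, so it has a supergradient $q$ at the relatively interior point $G$. Hence, for each $(x,\eta)\in\operatorname{supp}\gamma^\varepsilon$, the workforce $\eta$ maximizes $V^\varepsilon(x,\eta)-\mathbb E_\eta[q]$ on $\Delta(B)$.

Entropy has infinite slope at the boundary and $V$ is Lipschitz, so $\eta$ has full support on $B$. The first-order condition is
$$
\varepsilon\log\frac{\eta(s')}{\eta(s)}=\int_s^{s'}M(x,\eta;y)\,dy-\big(q(s')-q(s)\big)\quad\text{for }s<s'\text{ in }B.
$$
Since marginal returns are ordered, any two workforces in the support are comparable in the likelihood-ratio order. By strictly increasing differences, a less productive firm cannot choose a strictly higher one. Now let $\varepsilon\to0$, and then approximate an arbitrary population by finitely supported ones.

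*Condition 4.* Fix an interior $x$, workforces $\eta,\hat\eta$, and $\theta\in\mathbb R$. The right derivative of $M(x+\theta t,\eta_t;y)$ at $t=0$ is
$$
\theta M_x(y)-\int K(y,y')\,\Xi(y')\,dy'.
$$
Since marginal returns are ordered, this function of $y$ never takes both signs. As $\theta$ is arbitrary, $\int K(y,y')\Xi(y')\,dy'/M_x(y)$ is independent of $y$.

Apply this to $\hat\eta=\delta_b$ and differentiate in $b$. It follows that $K(y,b)/M_x(y)$ is independent of $y$. Symmetry of $K$ gives (2), and continuity extends it to the endpoints of $X$. ∎

### A.2 Necessity with Decreasing Returns

**Lemma 4.** *Let $V$ be concave in $\eta$, with decreasing returns. Suppose that, for all $x<\hat x$ and all $\eta$, the population $(\frac12\delta_x+\frac12\delta_{\hat x},\eta)$ has an optimal assignment in which the average workforce of type $\hat x$ dominates that of type $x$.*

*Then there is a constant $C$ with the following property. For every $(x,\eta)$ and every finite set $B=\{s_0<\dots<s_n\}\supset\operatorname{supp}\eta$, there is a step function $\Xi_B=\sum_{j=1}^n\xi_j\mathbf 1_{[s_{j-1},s_j)}$ such that $\xi_j\ge0$, $\int\Xi_B\le C$, and*
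$$
\int_{s_{j-1}}^{s_j}\Big[M_x(x,\eta;y)-\int K(x,\eta;y,y')\,\Xi_B(y')\,dy'\Big]dy=0\quad\text{for }j=1,\dots,n. \tag{6}
$$

*Proof.* First let $x<\overline x$ and $\operatorname{supp}\eta=B$, and take $\hat x=x+\varepsilon$. Let $\eta^-\le\eta^+$ be the two average workforces, and let $\Xi^\varepsilon\ge0$ be the difference of their tails. By concavity, this pair maximizes $V(x,\eta^-)+V(x+\varepsilon,\eta^+)$ subject to $\eta^-+\eta^+=2\eta$. Comparing it with the pair $(\eta,\eta)$ and using (5) gives
$$
0\le-\frac c4\Big(\int\Xi^\varepsilon\Big)^2+\frac\varepsilon2\,(\max M_x)\int\Xi^\varepsilon .
$$
Thus $\int\Xi^\varepsilon\le C\varepsilon$, with $C=2\max M_x/c$.

For small $\varepsilon$, both workforces therefore have full support on $B$, and the first-order conditions are
$$
\int_{s_{j-1}}^{s_j}\big[M(x+\varepsilon,\eta^+;y)-M(x,\eta^-;y)\big]dy=0 .
$$
Divide by $\varepsilon$ and let $\Xi_B$ be a limit point of $\Xi^\varepsilon/\varepsilon$. This gives (6). The remaining pairs $(x,\eta)$ follow by taking limits, since for fixed $B$ the admissible step functions form a compact set. ∎

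**Lemma 5.** *Under the assumptions of Lemma 4, for all $x$, all $a<b$, and all $\eta\in\Delta(\{a,b\})$, there is $\lambda>0$ such that*
$$
M_x(x,\eta;y)=\lambda\int_a^bK(x,\eta;y,y')\,dy'\quad\text{for all }y\in[a,b]. \tag{7}
$$

*Proof.* By Lemma 2, we can write $K(y,y')=\langle k(y),k(y')\rangle$ for a continuous map $k$ from $Y$ to a Hilbert space. Let $\varphi(y)=\int_a^yk$. Let $\lambda$ be the value of $\Xi_{\{a,b\}}$, which is positive by (6), and define
$$
\psi(y)=\int_a^yM_x-\lambda\langle\varphi(b),\varphi(y)\rangle .
$$
We have $\psi(a)=\psi(b)=0$. It suffices to show that $\psi=0$ on $[a,b]$.

Let $e(y)$ be the projection of $\varphi(y)$ onto the orthogonal complement of $\varphi(b)$. Then $e$ is continuously differentiable, and $e(a)=e(b)=0$.

Take any $B=\{a=s_0<\dots<s_n=b\}$ and put $d_B=\int\Xi_B\,k-\lambda\varphi(b)$. By (6), $\psi(s)=\langle d_B,\varphi(s)\rangle$ for $s\in B$. Setting $s=b$ shows that $d_B$ is orthogonal to $\varphi(b)$. Therefore
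$$
d_B=\sum_{j}\xi_j\big(e(s_j)-e(s_{j-1})\big),\qquad \psi(s)=\langle d_B,e(s)\rangle\ \text{ for }s\in B,\qquad 0\le\xi_j\le\frac{C}{s_j-s_{j-1}}. \tag{8}
$$
In particular, $\psi$ vanishes wherever $e$ does. Let $(y_0,y_1)$ be a component of $\{y\in[a,b]:e(y)\ne0\}$, and define $h=\psi/\|e\|$ on it.

*The function $h$ is increasing.* Fix $y\in(y_0,y_1)$, take $B=\{a,y,y',b\}$, and let $y'\downarrow y$. By (8), $d_B$ converges along a subsequence to $d=\alpha e(y)+\theta e'(y)$, with $\alpha\in\mathbb R$ and $\theta\ge0$. Also by (8), $\psi(y)=\langle d,e(y)\rangle$ and $\psi'(y)=\langle d,e'(y)\rangle$. Hence
$$
h'(y)=\theta\,\frac{\|e\|^2\|e'\|^2-\langle e,e'\rangle^2}{\|e\|^3}\ge0 .
$$

*The function $h$ starts nonnegative and ends nonpositive.* Take $B=\{a,y_0,y,b\}$, where possibly $y_0=a$. Then $e$ vanishes at every point of $B$ except $y$. So (8) gives $h(y)=(\xi-\xi')\|e(y)\|$, where $\xi$ and $\xi'$ are the values of $\Xi_B$ just left and just right of $y$. Thus
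$$
h(y)\ge-\frac{C\|e(y)\|}{b-y},
$$
and this bound tends to $0$ as $y\downarrow y_0$. Taking $B=\{a,y,y_1,b\}$ instead gives $h(y)\le C\|e(y)\|/(y-a)$, and this bound tends to $0$ as $y\uparrow y_1$.

It follows that $h=0$ on every component, so $\psi=0$. ∎

**Lemma 6.** *Let $V$ be concave in $\eta$, with decreasing returns, and let the conclusion of Lemma 5 hold. Then (4) holds for a function $u$ with $u(r,\underline y)=0$ and continuous $u_{ry}>0$. In particular, marginal returns are ordered.*

*Proof.* Fix $x$ in Steps 1–3. For $y\in Y$, define
$$
q^y(s)=V(\delta_y)+\int_y^sM(\delta_y;t)\,dt,\qquad \Gamma_y=\{\eta:V(\eta)=\mathbb E_\eta[q^y]\}.
$$
By concavity, $V(\eta)\le\mathbb E_\eta[q^y]$ for all $\eta$. So $\Gamma_y$ is convex, it contains $\delta_y$, and $V$ is affine on it.

*Step 1: If $a<y<b$, then $\Gamma_y$ contains a workforce with support $\{a,b\}$.* Consider workforces $\eta=(1-\rho)\delta_a+\rho\delta_b$, and let $w=\int_a^bM(\eta;t)\,dt$. By (1), the quantities $V$, $V_x$, and $w$ are continuously differentiable in $(a,b,\rho)$, with
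$$
\begin{aligned}
dV&=(1-\rho)M(a)\,da+\rho M(b)\,db+w\,d\rho,\\
dV_x&=(1-\rho)M_x(a)\,da+\rho M_x(b)\,db+\Big(\int_a^bM_x\Big)d\rho,\\
dw&=M(b)\,db-M(a)\,da-\lambda^{-1}dV_x .
\end{aligned}
$$
The last line uses (7) and the symmetry of $K$.

For $a\le y\le b$ with $a<b$, let $\eta_{ab}$ be the unique such workforce with $V_x(\eta_{ab})=V_x(\delta_y)$. Its weight $\rho(a,b)$ is continuous. It lies in $(0,1)$ when $a<y<b$, where it is continuously differentiable by the implicit function theorem. Along this family $dV_x=0$, so
$$
d(V-\rho w)=M(a)\,da,\qquad d\big(V+(1-\rho)w\big)=M(b)\,db .
$$
Thus $V-\rho w$ does not depend on $b$. At $b=y$ we have $\rho=1$ and $\eta_{ab}=\delta_y$, so $V-\rho w=q^y(a)$. Similarly, setting $a=y$ shows that $V+(1-\rho)w=q^y(b)$. Averaging these two equations gives $V(\eta_{ab})=(1-\rho)q^y(a)+\rho q^y(b)$, so $\eta_{ab}\in\Gamma_y$.

*Step 2: Identity (2) holds at $\delta_y$, with $\kappa>0$.* Let $y$ be interior, and evaluate $K$ and $M_x$ at $\delta_y$. Lemma 2, applied to the segment from $\delta_y$ to $\eta_{ab}$, gives
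$$
\rho(a,b)\int_y^bK(\cdot,s)\,ds=(1-\rho(a,b))\int_a^yK(\cdot,s)\,ds\quad\text{for all }a<y<b. \tag{9}
$$
So all these integrals are multiples of a single function, and so are their derivatives $K(\cdot,s)$. Decreasing returns gives $K(y,y)>0$. Hence $K(t,s)=K(t,y)K(s,y)/K(y,y)$.

Now apply (7) to $\delta_y$, once on $[\underline y,y]$ and once on $[y,\overline y]$. On each interval, $M_x$ is a multiple of $K(\cdot,y)$, and both multiples equal $M_x(y)/K(y,y)$. This proves (2) with $\kappa=K(y,y)/M_x(y)^2$. Continuity covers the endpoints of $Y$.

*Step 3: Every $\eta$ has the same marginal returns as some $\delta_y$.* Let $m^y(s)=\int_y^sM_x(\delta_y;t)\,dt$. This function is strictly increasing and vanishes at $y$. By Step 2, equation (9) says that $m^y$ has mean zero under $\eta_{ab}$. Every finitely supported $\eta$ with $\mathbb E_\eta[m^y]=0$ is therefore a mixture of $\delta_y$ and workforces $\eta_{ab}$, and so lies in $\Gamma_y$.

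Let $\eta$ be finitely supported and different from $\delta_{\underline y}$ and $\delta_{\overline y}$. The continuous function $y\mapsto\mathbb E_\eta[m^y]$ is positive at $\underline y$ and negative at $\overline y$. So $\eta\in\Gamma_y$ for some $y$, and Lemma 2 gives $M(\eta;\cdot)=M(\delta_y;\cdot)$. By compactness of $Y$, the claim extends to all $\eta$.

*Step 4: Marginal returns are indexed by $R$.* Let $N(x,y;s)=M(x,\delta_y;s)$ and $r(x,y)=R(x,\delta_y)$. We have $N_x=M_x(s)$ and $N_y=-K(s,y)$. By Step 2, $r_x>0>r_y$, and for each $s$,
$$
dN(\cdot\,;s)=\frac{M_x(s)}{M_x(\underline y)}\,dr\quad\text{on }X\times Y. \tag{10}
$$
Each level set of $r$ is a point or a continuously differentiable arc, so $N(\cdot\,;s)$ is constant on it. Together with Step 3, this shows that $M(x,\eta;s)=Q(R(x,\eta),s)$ for some function $Q$.

Along the segment from $(\underline x,\overline y)$ to $(\overline x,\underline y)$, the function $r$ has a positive derivative and covers the range of $R$. By (10), $Q_r$ therefore exists and is continuous and positive. Set $u(r,y)=\int_{\underline y}^yQ(r,s)\,ds$. ∎

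**Proof of Theorem 1.** Lemma 3 gives $3\Rightarrow2$ and $3\Rightarrow4$, and $2\Rightarrow1$ is immediate.

$1\Rightarrow3$. By Lemma 1, the population $(\delta_x,\eta)$ has an equilibrium supported on a chain. By (5), two distinct comparable workforces cannot both maximize firm $x$'s profit. So every firm hires $\eta$. Since this is optimal, no splitting of $\eta$ raises output, which means that $V$ is concave in $\eta$. Lemma 1 also supplies the remaining assumption of Lemma 4. Lemmas 5 and 6 now give condition 3.

$4\Rightarrow3$ and $4\Rightarrow5$. Decreasing returns forces $\kappa>0$. So $V$ is concave in $\eta$, and (7) holds with $1/\lambda=\kappa\int_a^bM_x$. Lemma 6 gives condition 3 and the function $u$. Define
$$
\pi(x,r)=\max_\eta\{V(x,\eta)-\mathbb E_\eta[u(r,y)]\}.
$$
Then $V(x,\eta)\le\pi(x,r)+\mathbb E_\eta[u(r,y)]$ for all $r\in I$. By (4) and concavity, equality holds at $r=R(x,\eta)$. This is (3).

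$5\Rightarrow3$. Let $\eta$ have finite support $B$, and let $r$ attain the minimum in (3) at $(x,\eta)$. Then $\eta$ maximizes $V(x,\eta)-\mathbb E_\eta[u(r,y)]$, so
$$
\int_s^{s'}M(x,\eta;y)\,dy=u(r,s')-u(r,s)\quad\text{for }s<s'\text{ in }B.
$$
If $\hat\eta$ also has support $B$, supermodularity of $u$ implies that the integrals $\int_s^{s'}[M(\hat x,\hat\eta;y)-M(x,\eta;y)]\,dy$ are all nonnegative or all nonpositive. Approximating arbitrary workforces on finer and finer common grids gives condition 3.

*Condition 6.* In an assortative assignment, $\mathbb E[g(y)\mid x]$ is increasing in $x$, so $1\Rightarrow6$. Conversely, condition 6 extends to all populations by taking limits. With two firm types, it says that their average workforces are ordered. If $V$ is concave in $\eta$, Lemmas 4–6 then give condition 3. ∎

**Proof of Corollary 1.** *Part 1.* Here $K=-v_{zz}m_y(x,y)m_y(x,y')$ and $M_x=(v_{xz}+v_{zz}\mathbb E_\eta[m_x])m_y+v_zm_{xy}$. So (2) holds if and only if $m_{xy}/m_y$ is independent of $y$. This says that $m_y$ is a function of $x$ times a function of $y$.

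*Part 2.* Here $M_x=w_{xy}(x,y,z)+\mathbb E_\eta[w_{xz}]$ and $K=-w_{yz}(x,y,z)-w_{yz}(x,y',z)-\mathbb E_\eta[w_{zz}]$. Hence
$$
K(y,y)K(y',y')-K(y,y')^2=-\big(w_{yz}(x,y,z)-w_{yz}(x,y',z)\big)^2 .
$$
Under (2), the left side vanishes, so $w_{yz}$ is independent of $y$. Then $K$ is a positive constant in $(y,y')$, and (2) makes $w_{xy}$ independent of $y$. So $w_y(x,y,z)-w_y(x,\underline y,z)$ depends only on $y$, which gives the stated form. Conversely, that form makes $K$ and $M_x$ constant in skills, so (2) holds.

*Part 3.* The kernel $K=-\sum_{i,j}v_{ij}\,m_i'(y)m_j'(y')$ has rank $n\ge2$, which contradicts (2). ∎

### A.3 Arbitrary Returns

**Lemma 7.** *If $V$ is assortative and $K(x,\delta_y;y,y)\le0$ for all $(x,y)$, then $V$ is outer convex.*

*Proof.* Let $L=\overline y-\underline y$. Fix $x_0<\overline x$ and $\varepsilon>0$ with $x_0+\varepsilon L\le\overline x$. Let $h=L/n$, and set $y_j=\underline y+jh$ and $x_j=x_0+\varepsilon jh$ for $j=0,\dots,n$. Define wages on this grid by $q(y_0)=V(x_0,\delta_{y_0})$ and
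$$
q(y_{j+1})-q(y_j)=V(x_j+\varepsilon h/2,\delta_{y_{j+1}})-V(x_j+\varepsilon h/2,\delta_{y_j}).
$$
I claim that the following holds for large $n$: for every window $B=\{y_i,\dots,y_l\}$ and every $j$ with $i\le j\le l$, the workforce $\delta_{y_j}$ maximizes firm $x_j$'s profit on $\Delta(B)$. The proof is by induction on $l-i$.

*Adjacent skills.* Let $\mu=\min M_x>0$. Switching from $\delta_{y_j}$ to $\delta_{y_{j\pm1}}$ lowers firm $x_j$'s profit by at least $\mu\varepsilon h^2/2$. For large $n$, uniform continuity gives $K\le\mu\varepsilon$ whenever the workforce and both skill arguments lie in an interval of length $h$. Along the segment between these two workforces, profit thus has second derivative at least $-\mu\varepsilon h^2$. Switching a share $t$ of workers changes profit by at most $-t\mu\varepsilon h^2/2+t(1-t)\mu\varepsilon h^2/2\le0$. This proves the claim for $l-i=1$. Now let $l-i\ge2$.

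*Interior firms, $i<j<l$.* For $\zeta\in\Delta(B)$, let $\Pi(\zeta)$ be firm $x_j$'s gain from hiring $\zeta$ instead of $\delta_{y_j}$. Let $a(\zeta)$ and $b(\zeta)$ be the masses strictly above and strictly below $y_j$. Form $\zeta'$ by moving the mass above $y_j$ to $y_j$, and form $\zeta''$ by moving the mass below $y_j$ to $y_j$. By induction, $\Pi(\zeta')\le0$ and $\Pi(\zeta'')\le0$. Since $\zeta+\delta_{y_j}=\zeta'+\zeta''$, equation (1) gives
$$
\Pi(\zeta)\le\Pi(\zeta')+\Pi(\zeta'')+C_1a(\zeta)b(\zeta)\le C_1a(\zeta)b(\zeta),\qquad C_1=L^2\max|K|.
$$

Fix $\eta\in\Delta(B)$ and $\theta\in(0,1)$. By Lemma 1, the population $(\delta_{x_j},(1-\theta)\delta_{y_j}+\theta\eta)$ has an optimal distribution of workforces $\tau$ whose support is totally ordered. We have $\int(a+b)\,d\tau\le\theta$. For each $\zeta\in\operatorname{supp}\tau$, at least half of the mass of $\tau$ lies weakly above $\zeta$, or at least half lies weakly below it. So $\min\{a(\zeta),b(\zeta)\}\le2\theta$.

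Comparing $\tau$ with the assignment that keeps $\eta$ and $\delta_{y_j}$ apart now gives
$$
\theta\,\Pi(\eta)\le\int\Pi\,d\tau\le2C_1\theta\int(a+b)\,d\tau\le2C_1\theta^2 .
$$
Letting $\theta\to0$ yields $\Pi(\eta)\le0$.

*End firms.* Suppose that $\delta_{y_i}$ does not maximize firm $x_i$'s profit on $\Delta(B)$. By induction and compactness, every maximizer puts mass at least $\beta$ on $y_l$, for some $\beta>0$. Take a maximizer $\eta$ and a number $\theta\in(0,\beta)$. Consider the assignment with mass $\theta$ on $(x_i,\eta)$ and mass $1-\theta$ on $(x_{i+1},\delta_{y_{i+1}})$.

By the interior case, every firm in this assignment maximizes profit on $\Delta(B)$. The total wage bill is fixed by the population, so the same is true in every optimal assignment for this population. In one supported on a chain, the share of $y_l$ is at least $\beta$ at type-$x_i$ firms, and hence also at type-$x_{i+1}$ firms. But its population share is at most $\theta<\beta$, a contradiction. The case $j=l$ is symmetric. This proves the claim.

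Applied to firm $x_0$ and the whole grid, the claim gives
$$
V(x_0,\eta)\le\mathbb E_\eta[q]\le\mathbb E_\eta[V(x_0,\delta_y)]+\varepsilon L^2\max M_x
$$
for every $\eta$ on the grid. Let $n\to\infty$ and then $\varepsilon\to0$. Continuity covers $x_0=\overline x$. ∎

**Proof of Theorem 2.** Let $\Omega_n$ be the connected open set of interior parameters $(x,\rho,y_1,\dots,y_n)$.

*Part 1.* Lemma 3 gives one direction. For the other, assume (2), and fix interior skills $s$ and $t$. On $\Omega_n$, identity (2) implies
$$
dM(t)=\frac{M_x(t)}{M_x(s)}\,dM(s),
$$
and $dM(s)\ne0$ because $M_x>0$. So each point has a connected neighborhood $U$ on which $M(t)=Q_U(M(s))$. Here $Q_U$ is analytic, with $Q_U'>0$, on the open interval of values that $M(s)$ takes in $U$.

Join any two points of $\Omega_n$ by a finite sequence of overlapping neighborhoods of this kind. If analytic functions on two intervals agree on a nonempty open set, they agree on the whole intersection. By induction along the sequence, the functions $Q_U$ are therefore restrictions of one strictly increasing function. Between the two points, $M(t)$ and $M(s)$ thus change in the same direction. As $s$ and $t$ are arbitrary, marginal returns are ordered on $\Omega_n$. Letting $n\to\infty$ and using continuity extends this to all $(x,\eta)$.

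*Part 2.* If (2) holds, part 1 and Lemma 3 show that $V$ is assortative. If $V$ is outer convex, every assignment satisfies
$$
\mathbb E_\gamma[V]\le\mathbb E_\gamma\big[\mathbb E_\eta[V(x,\delta_y)]\big]\le\int V(x,\delta_{S(x)})\,F(dx),
$$
where the second inequality holds because $V(x,\delta_y)$ is supermodular. So PAS is an equilibrium, as in KW's Theorem 2.

Conversely, let $V$ be assortative and not outer convex. By Lemma 7, $K(x,\delta_y;y,y)>0$ for some $(x,y)$. By continuity, there are nondegenerate compact intervals $X_0$ and $Y_0$ such that $K>0$ on $X_0\times\Delta(Y_0)\times Y_0^2$. The restriction of $V$ to $X_0\times\Delta(Y_0)$ has decreasing returns, and it is assortative by Lemma 1. By Theorem 1, it satisfies
$$
K(y,y')\,M_x(s)\,M_x(s')=K(s,s')\,M_x(y)\,M_x(y').
$$
For each $n$, both sides are analytic on $\Omega_n\times(\underline y,\overline y)^4$ and agree on a nonempty open subset. So they agree on the whole set. By continuity, (2) holds for all $(x,\eta)$. ∎

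### A.4 Equilibrium with a Single Internal Price

**Proof of Theorem 3.** By Theorem 1, identity (2) holds with $\kappa>0$, and $V$ is concave in $\eta$. Differentiating (4) in $x$ shows that $M_x(x,\eta;\cdot)$ is a positive multiple of $u_{ry}(R(x,\eta),\cdot)$.

Suppose that $R(x,\eta)=R(x,\hat\eta)=r$. By (4) and concavity, both workforces maximize $V(x,\eta)-\mathbb E_\eta[u(r,y)]$, so $V$ is affine between them. Lemma 2 and (2) give $\int M_x\,\Xi=0$ along the segment. Hence
$$
V_x(x,\eta)=V_x(x,\hat\eta)\quad\text{and}\quad\mathbb E_\eta[u_r(r,y)]=\mathbb E_{\hat\eta}[u_r(r,y)]. \tag{11}
$$

*Part 1.* Fix equilibrium prices, and recall that they support every equilibrium assignment. By Lemma 2, $R(x,\cdot)$ takes a single value $r^*(x)$ on the set of firm $x$'s profit maximizers. The maximum theorem makes $r^*$ continuous. It does not depend on the choice of prices, because the support of any assignment projects onto $X$.

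If $\eta$ is a maximizer for firm $x$, the first-order condition says that $u(r^*(x),\cdot)-q$ is maximized at every point of $\operatorname{supp}\eta$. Suppose that $r^*(x)<r^*(\hat x)$, with maximizers $\eta$ and $\hat\eta$. Since $u_{ry}>0$, all of $\operatorname{supp}\eta$ lies weakly below all of $\operatorname{supp}\hat\eta$. In particular, $\eta\le\hat\eta$. Then $R(x,\eta)<R(\hat x,\hat\eta)$ requires $x<\hat x$. So $r^*$ is increasing.

*Part 2.* Fix $r\in I$, and define
$$
d(x,\eta)=u_r(r,Z(x,r))-\mathbb E_\eta[u_r(r,y)].
$$
I first show that $d(x,\eta)$ has the sign of $R(x,\eta)-r$ whenever $\eta\notin\{\delta_{\underline y},\delta_{\overline y}\}$. If $Z(x,r)=\overline y$, both are positive, and if $Z(x,r)=\underline y$, both are negative. Now let $Z(x,r)$ be interior. If $R(x,\eta)=r$, then $d=0$ by (11). If $R(x,\eta)>r$, mix $\eta$ with $\delta_{\overline y}$ until $R$ falls to $r$. This strictly lowers $d$, to zero, so $d$ was positive. The case $R(x,\eta)<r$ is symmetric.

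Let $x^\circ$ be the cutoff such that $r^*\le r$ on $(\underline x,x^\circ]$ and $r^*>r$ on $(x^\circ,\overline x]$. For an equilibrium assignment $\gamma$, define
$$
\tilde D(x)=\int\mathbf 1\{\tilde x>x\}\,d(\tilde x,\eta)\,\gamma(d\tilde x,d\eta).
$$
Since $G$ has no atoms, the sign property holds $\gamma$-almost everywhere. So $\tilde D$ is weakly increasing up to $x^\circ$ and strictly decreasing after it.

The firms above $x$ employ a mass $1-F(x)$ of workers. Their total of $u_r(r,\cdot)$ is largest when these are the workers above $S(x)$. Thus $D(x,r)\le\tilde D(x)$. By part 1, the firms above $x^\circ$ employ exactly the workers above $S(x^\circ)$, so equality holds at $x^\circ$. Therefore $x^*(r)=x^\circ$.

*Part 3.* By the envelope theorem and (11), $p'(x)=V_x(x,\delta_{T(x)})$ almost everywhere. By part 1, a worker's skill $y$ and her employer's price $r^*(x)$ are comonotone. So $r^*(x)=r^*(S^{-1}(y))$ almost surely. The first-order condition in part 1 then gives the formula for $q'$ almost everywhere. Both formulas hold everywhere, because prices are Lipschitz and the right-hand sides are continuous.

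*Part 4.* Necessity follows from part 1. Conversely, suppose that $r(x)=R(x,\delta_{S(x)})$ is increasing, and take $\pi$ from the proof of Theorem 1. The output of any assignment is at most the expectation of $\pi(x,r(x))+u(r(x),y)$. This function is supermodular in $(x,y)$, so its expectation is maximized by PAS. Under PAS, the bound equals output. ∎

**Proof of Theorem 4.** Fix $r\in I$. In terms of the rank $t=F(x)$, excess demand is
$$
\int_t^1\big[u_r\big(r,Z(F^{-1}(s),r)\big)-u_r\big(r,G^{-1}(s)\big)\big]\,ds .
$$
The function $Z$ is increasing in $x$, so the change in population lowers the integrand at every $s$. Hence the largest maximizers satisfy $t^*\le\hat t^*$. By part 2 of Theorem 3, $\hat r^*\circ\hat F^{-1}\le r^*\circ F^{-1}$. Since $\hat G\le G$, part 3 then gives $\hat q'\le q'$.

Next, let $x^*=F^{-1}(t^*)$ and $\hat x^*=\hat F^{-1}(\hat t^*)$, and suppose that $\hat x^*<x^*$. Then $0<t^*\le\hat t^*<1$, so both integrands vanish at their maximizers. This gives
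$$
Z(x^*,r)=G^{-1}(t^*)\le\hat G^{-1}(\hat t^*)=Z(\hat x^*,r).
$$
These values are interior to $Y$, where $Z$ is strictly increasing in $x$. This is a contradiction.

So $x^*(r)\le\hat x^*(r)$ for all $r$, which gives $\hat r^*\le r^*$. Finally, $Z$ is decreasing in $r$ and $V_x(x,\delta_y)$ is increasing in $y$. Hence $\hat T\ge T$ and $\hat p'\ge p'$. ∎
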